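\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Uev}{\mathsf{Up}_{\rm ev}}
\newcommand{\Usch}{\mathsf{Up}_{\rm sch}}
\newcommand{\Ufull}{\mathsf{Up}_{\rm full}}

\begin{document}

\title{The Upload Complexity of Smooth Convex Federated Optimization under Heavy-Tailed Noise:\\ When Event Triggering Beats Every Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how many messages $m$ clients must upload in order to minimize the average of their smooth convex objectives with high probability, when the gradient noise has a bounded $p$-th moment, $1<p\le2$. The bounds concern the expected number of uploads in the worst case over the dimension and the heterogeneity of the clients, with known problem parameters and free server broadcasts. They hold for every time budget that exceeds the least possible one by a polylogarithmic factor. We treat full participation, server-scheduled uploads, and event-triggered uploads. Let $N$ be the number of iterations that noiseless accelerated gradient descent needs, assumed larger than a constant. Linear speedup costs $mN$ uploads under full participation, but only $m+\sqrt mN+(mN)^{2-2/p}$ with event triggering. Event triggering can beat every adaptive schedule by a polynomial factor if and only if $4/3<p<2$. Its largest advantage is $m^{1/4}$, at $p=3/2$. The upper bounds are attained by an accelerated federated mirror descent method that uploads single vectors. The lower bounds allow arbitrary randomized protocols and messages of unlimited length.
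\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, federated learning, heavy-tailed noise, event-triggered communication, mirror descent, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Federated optimization allows many clients to minimize a common objective while their data remain local. Its scarcest resource is usually the uplink, and there are three standard ways to economize on it. All clients may upload together, but infrequently. The server may select a few clients at a time. Or each client may decide for itself when it has something worth reporting. The last option, event triggering, has a long history in control \cite{ab}. In learning it appears as lazy aggregation \cite{lag} and as norm-based client sampling \cite{chr}.

A separate line of work allows the gradient noise to be heavy-tailed, with only a moment of order $p\in(1,2]$. Yu, Liao, Yuan, Ho and Zhou \cite{yu} prove a high probability rate $\mathcal O(T^{-(p-1)/(2p)}\log^\gamma T)$, $\gamma>1$, for a clipped federated mirror descent method in which all clients upload periodically. They end by noting that only this one communication pattern is covered. Gorbunov et al.\ \cite{gor} obtain acceleration and linear speedup by clipping gradient differences, with every client uploading in every iteration. Related federated and decentralized results include \cite{fat,wll,acs}. These works count iterations, samples or rounds.

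The standard lower bounds for distributed convex optimization count rounds or fix the communication pattern in advance \cite{as,graph,wbss,nov}. Bounds on bits are studied in \cite{salgia}. For noiseless finite sums the number of component evaluations is known up to a logarithm \cite{ws,kat}. To our knowledge, the number of uploads needed under heavy-tailed noise has not been determined for scheduled or for event-triggered protocols.

Heavy tails give a reason to expect these two numbers to differ. Much of the information lies in rare samples, and only the client knows that it has drawn one. In this work we quantify this effect. Let $L$ be the smoothness constant, $R$ the initial distance to a solution, $\sigma$ the noise level and $\eps$ the target accuracy. Put $q=p/(p-1)$ and $N=\sqrt{LR^2/\eps}$, and suppose $N\ge12$. Every protocol needs a number of time steps $T$ of order at least $N+(\sigma R/\eps)^q/m$. We speak of \emph{linear speedup} when $T$ is within a polylogarithmic factor of $(\sigma R/\eps)^q/m$. Table~\ref{tab} shows our results in that regime.

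\begin{table}[h]
\centering
\caption{Worst-case uploads necessary and sufficient for linear speedup, up to polylogarithmic factors}\label{tab}
\begin{tabular}{ll}
\toprule
Communication pattern & Uploads\\
\midrule
Full participation (as in \cite{yu,gor}) & $mN$\\
Scheduled by the server, possibly adaptively & $m+\sqrt m\,N+mN^{2-q/2}$\\
Event-triggered (all protocols) & $m+\sqrt m\,N+(mN)^{2/q}$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions, all for smooth convex local objectives, are the following.
\begin{itemize}
\item We give an accelerated federated mirror descent method with known parameters whose running time is optimal up to logarithms, with high probability. It needs neither a bound on heterogeneity nor separate convexity of the Bregman divergence. It has an event-triggered version and a scheduled version. The scheduled version splits each sample by magnitude and collects the larger parts from more clients, less often.

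\item We prove matching lower bounds in high dimension. They hold although messages may have any length and silence may carry information. The three upload complexities are thereby determined for all time budgets above a polylogarithmic multiple of the least one (Theorem~\ref{main}).

\item We find a transition at $p=4/3$. For $p\le4/3$, a schedule drawn in advance needs no more uploads than heterogeneity alone forces. For $4/3<p<2$, event triggering can save a polynomial factor over every schedule, and we compute the exact exponent. For $p=2$, no protocol with linear speedup improves on full participation. All three statements are up to logarithms.
\end{itemize}

Several ingredients are borrowed. The momentum and snapshots follow Katyusha and Varag \cite{kat,varag}. Clipping around a reference vector is as in \cite{gor}, and the trigger is threshold sampling \cite{dlt,chr}. Our mirror step extends the step with two Bregman centers of \cite{am}. The lower bounds $mN$ and $m+\sqrt mN$ adapt the constructions of \cite{as,ws} to our protocols. The noise-dependent lower bounds build on the chain of \cite{nem94} and on the randomly revealing oracles of \cite{arj,wbss}. What is new is the pair of noise-dependent terms, both as upper and as lower bounds.

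\noindent\textbf{Notation:} The norm is Euclidean, $[m]=\{1,\dots,m\}$, and $\clip_\lambda(v)=\min\{1,\lambda/\|v\|\}v$. The relations $\lesssim$ and $\gtrsim$ hide absolute constants. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide polynomials in $\log(mNT/\delta)$ that may depend on $p$, where $\delta$ is the failure probability.

\section{Problem setting}

A server and $m\ge2$ clients wish to solve
\[
\min_{x\in\X} f(x)=\frac1m\sum_{i=1}^m f_i(x),
\]
where $\X\subset\mathbb R^d$ is closed and convex, possibly unbounded. We assume that a minimizer $x^*$ exists and write $F=f-f(x^*)$.

\begin{ass}\label{a1}
When client $i$ queries $x\in\X$, it receives a fresh independent sample $g$ from a distribution depending on $(i,x)$, with $\E g=\nabla f_i(x)$ and $\E\|g-\nabla f_i(x)\|^p\le\sigma^p$. Here $\sigma>0$ and $p\in(1,2]$.
\end{ass}

\begin{ass}\label{a2}
Each $f_i$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient there.
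\end{ass}

\begin{ass}\label{a3}
The mirror map $\Phi$ is differentiable and $1$-strongly convex on $\X$. Its Bregman divergence $D_\Phi(x\|y)=\Phi(x)-\Phi(y)-\ip{\nabla\Phi(y)}{x-y}$ satisfies $D_\Phi(x^*\|x_0)\le R^2/2$ for a given $x_0\in\X$.
\end{ass}

The set $\Z=\{x\in\X:\|x-x_0\|\le R\}$ then contains $x^*$ and has diameter at most $2R$.

A \emph{protocol} runs for $T$ time steps. In each step every client makes one query, then some clients upload a message, and then the server broadcasts a message. At the end the server outputs $\widehat x\in\X$. Each party acts by arbitrary measurable rules, based on its own history and a shared random seed. The data $\X,\Phi,x_0,L,R,\sigma,p,T,\eps,\delta$ are known to all. We distinguish three nested classes.
\begin{itemize}
\item \emph{Event-triggered:} each client decides whether to upload. This is the class of all protocols.
\item \emph{Scheduled:} the server chooses who uploads, using the seed and the messages of earlier steps.
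\item \emph{Full participation:} the protocol is scheduled, and in each step either all clients upload or none does.
\end{itemize}
A protocol is \emph{correct} if $\mathbb P(F(\widehat x)\le\eps)\ge1-\delta$ on every instance satisfying Assumptions \ref{a1}--\ref{a3}. Its cost is its largest expected number of uploads over these instances. We write $\Uev\le\Usch\le\Ufull$ for the least cost of a correct protocol in each class, in the worst case over $d,\X,\Phi,x_0$.

Throughout, $0<\eps\le LR^2$ and $0<\delta\le1/4$, and
\begin{equation}\label{kappa}
q=\frac p{p-1}\ge2,\qquad N=\sqrt{\frac{LR^2}\eps},\qquad
\kappa=\frac{\sigma R}{\eps\sqrt N}\Big(\frac NT\Big)^{1/q}.
\end{equation}
To interpret $\kappa$, divide the time into $N$ equal parts. In one part a client can estimate its gradient to within about $\sigma(N/T)^{1/q}$. An accelerated method with $N$ iterations tolerates unbiased errors of size $\eps\sqrt N/R$. The ratio of these two quantities is $\kappa$.

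\section{The main algorithm and convergence analysis}

We first describe the algorithm and then analyze it. In this section every uploaded vector is charged as a separate upload. Let $\ell=\lceil C_0\log(mN/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. In particular, $\ell$ exceeds any absolute constant that occurs below. We assume
\begin{equation}\label{time}
T\ge \ell^5N+\frac1m\Big(\frac{\ell^9\sigma R}{\eps}\Big)^q .
\end{equation}
Let $\bar n$ be the power of four in $[\ell^3N,4\ell^3N)$, and put
\[
K=\lfloor T/(35\ell\bar n)\rfloor\ge1,\qquad s=26\sigma K^{-1/q}.
\]

A \emph{batch mean} is the average of $K$ samples drawn at one point. To form a \emph{robust estimate} \cite{ny}, a client computes $8\ell$ batch means. Around each of them it takes the smallest ball that contains more than half of the batch means, and it returns the center of the smallest such ball.

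At the start, every client uploads a robust estimate of $\nabla f_i(x_0)$. The server averages them to get $\bar a$ and picks $w\in\arg\min_{x\in\Z}\ip{\bar a}x$. It then runs a sequence of \emph{stages}, each started from the output of the previous one. The first $\ell$ stages have $n=4^4$ rounds each. The remaining ones have $n=4^5,4^6,\dots,\bar n$ rounds. The output of the last stage is $\widehat x$.

In a stage with $n=4^H$ rounds, let $P$ be the largest power of two not exceeding $\min\{\sqrt m,n/128\}$, and set
\begin{gather*}
\alpha=\frac{64}n,\quad \beta=\frac1P-\alpha\ge\frac1{2P},\quad M=\frac{LR}n,\quad \Delta=\frac M{\sqrt n},\quad \eta=\frac R{\ell^4M},\quad \zeta=\frac s\Delta,\quad b=\ell\sqrt m+\zeta^2,\\
k_h=2^{h(q-2)}\zeta^q,\qquad \lambda_h=2^hk_h\Delta\qquad(0\le h\le H).
\end{gather*}
We have $s\lesssim\ell^2\sigma(N/T)^{1/q}$ and $\Delta\gtrsim\ell^{-9/2}\eps\sqrt N/R$. Also $N^{q/2-1}\kappa^q=(\sigma R/\eps)^q/T$. Hence \eqref{time} gives, in every stage,
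\begin{equation}\label{par}
\zeta\le\ell^7\kappa,\qquad k_0\le\dots\le k_H=n^{q/2-1}\zeta^q\le\frac1T\Big(\frac{\ell^9\sigma R}\eps\Big)^q\le m .
\end{equation}

\begin{algorithm}[h]
\caption{One stage of accelerated federated mirror descent with sparse uploads}
\textbf{Initialization:} Input $n$ and $w\in\Z$. Set $z_t=x_0$ for $t\le0$. Divide the rounds $1,\dots,n$ into epochs of $P$ rounds.

\textbf{Start of an epoch:} Set $y=w$. Every client uploads a robust estimate $a_i$ of $\nabla f_i(w)$.

\textbf{Round $t$:}

(1) The server broadcasts $x_t=\alpha z_{t-1}+\beta w+(1-1/P)y$.

(2) Client $i$ computes a robust estimate $r_{i,t}$ of $\nabla f_i(x_t)$ and one more batch mean $g_{i,t}$. It sets $v_{i,t}=g_{i,t}-r_{i,t}$.

(3) Each client is selected independently with probability $\pi=\min\{1,b/m\}$. The selected clients upload $r_{i,t}$, and the server forms
\[
A_t=\frac1m\sum_{i=1}^m a_i+\frac1{m\pi}\sum_{i\ \rm selected}(r_{i,t}-a_i).
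\]

(4) The server obtains a correction $C_t$ by Rule E or Rule S, sets $G_t=A_t+C_t$, and updates
\[
z_t=\arg\min_{z\in\Z}\Big\{\eta\ip{G_t}z+\sum_{j=1}^n\frac{D_\Phi(z\|z_{t-j})}{j^2}\Big\},\qquad y\leftarrow y_t=x_t+\alpha(z_t-z_{t-1}).
\]

\textbf{End of an epoch, at round $t$:} Set $w\leftarrow\big(y_t+\frac1P\sum_{j=1}^{P-1}y_{t-j}\big)/(2-1/P)$.

\textbf{Output:} The average of the $n/P$ points $w$ computed at the ends of the epochs.
\end{algorithm}

The robust estimates are biased, and $v_{i,t}$ is an unbiased but heavy-tailed estimate of what $r_{i,t}$ misses. The two versions of the method differ only in how this residual reaches the server.

\smallskip
\noindent\textbf{Rule E (event-triggered).} Let $\theta=m\Delta/(1+\zeta)$. Client $i$ computes $c=\clip_{\lambda_H}(v_{i,t})$ and $\pi'=\min\{1,\|c\|/\theta\}$. With probability $\pi'$ it uploads $Q_{i,t}=c/\pi'$. Otherwise it stays silent and $Q_{i,t}=0$. The correction is $C_t=\frac1m\sum_iQ_{i,t}$.

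\smallskip
\noindent\textbf{Rule S (scheduled).} Split the residual into the pieces
\[
c^0_{i,t}=\clip_{\lambda_0}(v_{i,t}),\qquad c^h_{i,t}=\clip_{\lambda_h}(v_{i,t})-\clip_{\lambda_{h-1}}(v_{i,t})\quad(1\le h<H).
\]
In each round, each client is selected independently with probability $k_0/m$ to upload $c^0_{i,t}$. Let $C^0_t$ be the sum of these uploads divided by $k_0$.

For $1\le h<H$, divide the rounds into blocks of length $4^h$. At the end of each block $I$ except the last, a uniformly random set $S_I$ of $\lceil k_h\rceil$ clients upload their sums $\sum_{t\in I}c^h_{i,t}$. Let $\widehat C_I$ be the average of these uploads. The server spreads it over the next block $I^+$ by setting $C^h_t=4^{-h}\widehat C_I$ for $t\in I^+$. On the first block $C^h_t=0$. The correction is $C_t=\sum_{h<H}C^h_t$. All selections are independent of the data and can be drawn in advance.

\smallskip
The analysis starts with two probabilistic lemmas. Call a robust estimate \emph{accurate} if its error is at most $24\sigma K^{-1/q}$.

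\begin{lem}\label{rob}
Given the past, a robust estimate is accurate with probability at least $1-e^{-\ell}$. Given the past and an accurate $r_{i,t}$, the residual $v=v_{i,t}$ has mean $\nabla f_i(x_t)-r_{i,t}$ and satisfies
\begin{equation}\label{clip}
\E\|v\|^p\le s^p,\qquad \E\|v-\clip_{\lambda_h}(v)\|\le2^{-h}\Delta,\qquad \E\|\clip_{\lambda_h}(v)\|^2\le k_h\Delta^2 .
\end{equation}
\end{lem}

\begin{proof}
Independent centered real variables satisfy $\E|\sum_jX_j|^p\le2\sum_j\E|X_j|^p$ \cite{vbe}. This extends to vectors, since $\|x\|^p$ is a constant multiple of $\E|\ip gx|^p$ for a standard Gaussian vector $g$. So the error of a batch mean has $L^p$ norm at most $s_0=2\sigma K^{-1/q}$, and it exceeds $4s_0$ with probability at most $1/4$.

By Hoeffding's inequality, with probability at least $1-e^{-\ell}$ more than half of the batch means are within $4s_0$ of the gradient. The selected ball then has radius at most $8s_0$ and contains one of them. Its center therefore has error at most $12s_0$.

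For accurate $r_{i,t}$, the $L^p$ norm of $v$ is at most $13s_0=s$. The other two expectations in \eqref{clip} are at most $s^p\lambda_h^{1-p}=2^{-h}\Delta$ and $s^p\lambda_h^{2-p}=k_h\Delta^2$.
\end{proof}

\begin{lem}\label{conc}
Let $e_1,\dots,e_k$ be random vectors adapted to a filtration $(\mathcal G_j)$, and let $\mu>0$ be a constant. Let $V_j$ and $u_j$ be $\mathcal G_{j-1}$-measurable, with $\|u_j\|\le1$. Suppose that, given $\mathcal G_{j-1}$, the vector $e_j$ is a finite sum of martingale differences whose norms are at most $\mu$ and whose conditional second moments add up to at most $V_j$. Put $V=\sum_jV_j$. With probability at least $1-4ke^{-\ell}$,
\[
\sum_j\|e_j\|^2\le6\ell^2V+4\ell^3\mu^2,\qquad \sum_j\ip{e_j}{u_j}\le V/\mu+\ell\mu .
\]
\end{lem}

\begin{proof}
The Bernstein inequality for martingales in Hilbert space \cite[Theorem 3.4]{pin} gives
\[
\mathbb P(\|e_j\|\ge r\mid\mathcal G_{j-1})\le2\exp\big(-r^2/(2V_j+2\mu r/3)\big).
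\]
Thus, outside an event of probability $2ke^{-\ell}$, we have $\|e_j\|\le2\ell\max\{\mu,\sqrt{V_j}\}$ for all $j$. In that case $\|e_j\|^2\le4\ell^2V_j+Y_j$, where $Y_j=\min\{\|e_j\|^2,4\ell^2\mu^2\}$.

Note that $\E[Y_j\mid\mathcal G_{j-1}]\le V_j$. Since $e^x\le1+2x$ on $[0,1]$ and $e^x\le1+x+x^2$ on $[-1,1]$, both
\[
\exp\sum_j\frac{Y_j-2V_j}{4\ell^2\mu^2}\qquad\text{and}\qquad \exp\sum_j\Big(\frac{\ip{e_j}{u_j}}\mu-\frac{V_j}{\mu^2}\Big)
\]
have expectation at most one. By Markov's inequality, each exceeds $e^\ell$ with probability at most $e^{-\ell}$.
\end{proof}

Now fix a stage, with input $w_{\rm in}$ and output $w_{\rm out}$. All its iterates lie in $\Z$. Let $w_t$ be the value of $w$ during round $t$, and define
\[
B_t=f(w_t)-f(x_t)-\ip{\nabla f(x_t)}{w_t-x_t}\ge0,\qquad
\cE=\sum_{t=1}^n\sum_{j=1}^n\frac{\|z_t-z_{t-j}\|^2}{j^2},\qquad
\Xi=\sum_{t=1}^n\ip{\nabla f(x_t)-G_t}{z_t-x^*}.
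\]
The next estimate is deterministic. Its negative term in $B_t$ will pay for sampling the clients, and its negative term in $\cE$ will pay for the delays of Rule S.

\begin{pro}\label{det}
Under Assumptions \ref{a2} and \ref{a3}, we have $L\|x_t-w_t\|\le128PM$ for all $t$, and
\[
F(w_{\rm out})\le\frac{F(w_{\rm in})}{32}+\frac1n\Big[\Xi+\frac{\ell R^2-\cE}{2\eta}+\frac{32M}R\cE-\frac n{128P}\sum_{t=1}^nB_t\Big].
\]
\end{pro}

\begin{proof}
Let $y$ denote the value at the start of round $t$. Then $y_t-w_t=\alpha(z_t-w_t)+(1-1/P)(y-w_t)$. The same formula with $z_{t-1}$ in place of $z_t$ gives $x_t-w_t$. By induction within the epoch, both vectors have norm at most $2R\alpha P=128PM/L$.

By smoothness, $f(y_t)$ exceeds the linearization of $f$ at $x_t$, evaluated at $y_t$, by at most $\frac L2\|y_t-x_t\|^2$. Since $y_t=\alpha z_t+\beta w_t+(1-1/P)y$, convexity gives
\[
F(y_t)\le(1-1/P)F(y)+\beta F(w_t)+\alpha d_t,\qquad
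d_t=\ip{\nabla f(x_t)}{z_t-x^*}+\frac{L\alpha}2\|z_t-z_{t-1}\|^2-\frac\beta\alpha B_t .
\]
Sum this over an epoch that starts at $w$ and produces $w^+$. With $W=2-1/P$, Jensen's inequality yields
\[
WF(w^+)\le(W-\alpha P)F(w)+\alpha\sum_{t\text{ in the epoch}}d_t .
\]
Now sum over the epochs, and use $F\ge0$, $\alpha P\le W\le2$ and Jensen's inequality again. We obtain $\alpha nF(w_{\rm out})\le2F(w_{\rm in})+\alpha\sum_td_t$.

The optimality condition for $z_t$ and the three-point identity give
\[
\eta\ip{G_t}{z_t-x^*}\le\sum_{j=1}^nj^{-2}\Big[D_\Phi(x^*\|z_{t-j})-D_\Phi(x^*\|z_t)-\tfrac12\|z_t-z_{t-j}\|^2\Big].
\]
For fixed $j$, the divergences telescope over $t$ to at most $jR^2/2$. As $\sum_{j\le n}1/j\le\ell$, we get $\sum_t\ip{G_t}{z_t-x^*}\le(\ell R^2-\cE)/(2\eta)$. It remains to insert $\alpha n=64$, $L\alpha/2=32M/R$ and $\beta/\alpha\ge n/(128P)$.
\end{proof}

To bound $\Xi$, we consider the \emph{ideal run}, in which every inaccurate robust estimate is replaced by the exact gradient. There \eqref{clip} always holds. The real run and the ideal run agree until the first inaccurate estimate.

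\begin{pro}\label{err}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{time} hold, and put $\Lambda=M(R+\cE/R)$. In the ideal run, under either rule, with probability at least $1-8\ell ne^{-\ell}$,
\[
\Xi\lesssim\ell^3\Lambda+\frac nb\sum_{t=1}^nB_t .
\]
\end{pro}

\begin{proof}
Note that $MR\le\Lambda$, $M\sqrt\cE\le\Lambda$ and $2^H\Delta=M$. Let $\E_t$ be the expectation given the past and $r_{1,t},\dots,r_{m,t}$. Then $\nabla f(x_t)=\frac1m\sum_i(r_{i,t}+\E_tv_{i,t})$. We split $\Xi$ accordingly.

\emph{Step 1: errors without delay.} Suppose that $e_1,\dots,e_n$ satisfy the hypotheses of Lemma~\ref{conc} with $\mu=129M$ and $V\le8M^2+V'$, where $V'\ge0$. Write $x^*-z_t=(x^*-z_{t-1})+(z_{t-1}-z_t)$. The lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{nodelay}
\sum_t\ip{e_t}{x^*-z_t}\le2R\Big(\frac V\mu+\ell\mu\Big)+\sqrt{(6\ell^2V+4\ell^3\mu^2)\cE}\lesssim\ell^2\Lambda+\frac{RV'}M .
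\end{equation}
Here we used $\ell\sqrt{V'\cE}\le RV'/M+\ell^2M\cE/R$.

\emph{Step 2: the term $A_t$.} Let $e_t=A_t-\frac1m\sum_ir_{i,t}$. This vanishes if $\pi=1$. Otherwise it is a sum of $m$ conditionally independent centered terms. By Proposition~\ref{det}, their norms are at most
\[
\|r_{i,t}-a_i\|/b\le(128PM+2s)/b\le129M .
\]
Assumption~\ref{a2} implies the standard inequality $\frac1m\sum_i\|\nabla f_i(x_t)-\nabla f_i(w_t)\|^2\le2LB_t$. So the second moments add up to at most
\[
\frac1{mb}\sum_i\|r_{i,t}-a_i\|^2\le\frac{4LB_t+8s^2}b\le\frac{4LB_t}b+8\Delta^2 .
\]
Since $RL/M=n$, \eqref{nodelay} bounds this part of $\Xi$ by a constant multiple of $\ell^2\Lambda+\frac nb\sum_tB_t$.

\emph{Step 3: Rule E.} The mean of $Q_{i,t}$ is $\E_t\clip_{\lambda_H}(v_{i,t})$. By \eqref{clip}, the bias contributes at most $n\cdot2^{-H}\Delta\cdot2R=2MR$ to $\Xi$. By \eqref{par} and \eqref{clip},
\[
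\|Q_{i,t}\|\le\max\{\theta,\lambda_H\}\le mM,\qquad \E_t\|Q_{i,t}\|^2\le\theta s+k_H\Delta^2\le2m\Delta^2 .
\]
Thus \eqref{nodelay} applies to $C_t-\E_tC_t$ with $V'=0$. This proves the claim for Rule E.

\emph{Step 4: Rule S.} The pieces add up to $\clip_{\lambda_{H-1}}(v_{i,t})$, so the bias contributes at most $4MR$. The vector $C^0_t$ has mean $\frac1m\sum_i\E_tc^0_{i,t}$. Its centered terms have norm at most $2\lambda_0/k_0=2\Delta$, and their second moments add up to at most $\Delta^2$. So \eqref{nodelay} applies to it with $V'=0$.

Fix $1\le h<H$ and let $\tau=4^h$. Put $\gamma_{i,t}=\E_tc^h_{i,t}$, $\gamma_t=\frac1m\sum_i\gamma_{i,t}$ and $\Gamma_I=\sum_{t\in I}\gamma_t$. From \eqref{clip},
\[
\|\gamma_{i,t}\|\le2\Delta/\sqrt\tau,\qquad \E_t\|c^h_{i,t}\|^2\le k_h\Delta^2 .
\]
Let $o_I$ be the average of $z_{t'}$ over the set $I^-$ of the $\tau$ indices that precede $I$. Sums over $I$ below omit the last block. The contribution of level $h$ to $\Xi$ equals
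\begin{equation}\label{level}
\sum_{t\in\text{last block}}\ip{\gamma_t}{z_t-x^*}
+\sum_I\sum_{t\in I}\ip{\gamma_t}{z_t-o_I}
-\frac1\tau\sum_I\sum_{t\in I^+}\ip{\widehat C_I}{z_t-o_I}
+\sum_I\ip{\widehat C_I-\Gamma_I}{x^*-o_I}.
\end{equation}
The first term is at most $4\sqrt\tau\Delta R\le2MR$.

If $t\in I\cup I^+$ and $t'\in I^-$, then $1\le t-t'<3\tau\le n$, and $t'$ determines $I$. Therefore
\[
\frac1\tau\sum_I\sum_{t\in I\cup I^+}\|z_t-o_I\|^2\le\frac1{\tau^2}\sum_I\sum_{t\in I\cup I^+}\sum_{t'\in I^-}\|z_t-z_{t'}\|^2\le9\cE .
\]
By the Cauchy--Schwarz inequality, the second term of \eqref{level} is at most $6M\sqrt\cE$, and the third is at most $3(\cE\sum_I\|\widehat C_I\|^2)^{1/2}$.

Write $\widehat C_I-\Gamma_I=e_I'+e_I''$, where
\[
e_I'=\frac1{|S_I|}\sum_{t\in I}\sum_{i\in S_I}(c^h_{i,t}-\gamma_{i,t}),\qquad
e_I''=\frac1{|S_I|}\sum_{t\in I}\sum_{i\in S_I}\gamma_{i,t}-\Gamma_I .
\]
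Condition on the history before $I$, which determines $o_I$. If we reveal $S_I$ first, $e'_I$ is a sum of martingale differences. Their norms are at most $2\lambda_h/k_h\le M$, and their conditional second moments add up to at most $\tau\Delta^2$. The set $S_I$ has no influence on the iterates or samples of the rounds in $I$, so it is independent of the $\gamma_{i,t}$, $t\in I$. Hence $e''_I$ is a single centered term, of norm at most $4\sqrt\tau\Delta\le2M$.

Lemma~\ref{conc} thus applies to both sequences, with $\mu=2M$ and $V\le16M^2$. It bounds the fourth term of \eqref{level} by a constant multiple of $\ell MR$. Together with $\sum_I\|\Gamma_I\|^2\le4M^2$, it also gives $\sum_I\|\widehat C_I\|^2\lesssim\ell^3M^2$. So \eqref{level} is at most a constant multiple of $\ell^2\Lambda$.

There are $H\le\ell$ levels, and Lemma~\ref{conc} was used at most $2H$ times. The claim follows.
\end{proof}

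\begin{thm}\label{upper}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{time} hold. Under either rule, the method stops within $T$ time steps, and $F(\widehat x)\le\eps$ with probability at least $1-\delta$. Its expected number of uploads is
\[
\widetilde{\mathcal O}(m+\sqrt mN+N\kappa^2)\ \text{ under Rule E},\qquad
\widetilde{\mathcal O}(m+\sqrt mN+N\kappa^q)\ \text{ under Rule S}.
\]
Communication takes place in only $\widetilde{\mathcal O}(N)$ time steps.
\end{thm}

\begin{proof}
There are at most $2\ell$ stages and at most $256\ell+\frac43\bar n\le2\bar n$ rounds. A round takes at most $17\ell K$ steps, including a possible start of an epoch. So the total time, including the initial estimates, is at most $35\ell\bar nK\le T$. Communication takes place in $\mathcal O(\bar n)$ steps.

All robust estimates are accurate, and the bound of Proposition~\ref{err} holds in every stage, except with probability
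\[
\big((4\bar n+1)m+16\ell\bar n\big)e^{-\ell}\le\delta .
\]
Insert that bound into Proposition~\ref{det}. Since $1/\eta=\ell^4M/R$ and $b\ge\ell P$, the coefficients of $\cE$ and $\sum_tB_t$ are negative. Hence
\[
F(w_{\rm out})\le F(w_{\rm in})/32+\ell^5LR^2/n^2 .
\]
By \eqref{par}, $s=\zeta\Delta\le mLR$. So the first input satisfies
\[
F(w)\le\ip{\nabla f(x_0)}{w-x^*}+LR^2/2\le2Rs+LR^2/2\le3mLR^2 .
\]
After the first $\ell$ stages we therefore have $F\le2\ell^5LR^2/n^2$ with $n=4^4$. The recursion preserves this bound when $n$ is multiplied by four. At $n=\bar n$ it is at most $\eps$.

We now count the uploads in one stage. The starts of the epochs cost $mn/P\le2\sqrt mn+128m$. Step (3) costs at most $nb$ in expectation. By Lemma~\ref{rob}, the expected cost of Rule E is at most
\[
nm(s/\theta+e^{-\ell})\le n(1+\zeta+\zeta^2).
\]
The expected cost of Rule S is at most $n+\sum_{h<H}n4^{-h}k_h$. The numbers $n4^{-h}k_h$ form a geometric sequence, equal to $n\zeta^q$ at $h=0$ and to $k_H\le m$ at $h=H$. So this cost is at most $n+\ell(n\zeta^q+m)$. Summing over the stages, and using $\zeta\le\ell^7\kappa$ and $\zeta^2\le1+\zeta^q$, finishes the proof.
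\end{proof}

\begin{rmk}
For $\eps\le LR^2$, condition \eqref{time} corresponds to the rate $\widetilde{\mathcal O}(LR^2/T^2+\sigma R(mT)^{-(p-1)/p})$. The exponent of $T$ in the noise term is twice that of \cite{yu} and agrees with \cite{gor}. Unlike \cite{yu}, we use a known horizon and smoothness on all of $\mathbb R^d$. The server broadcasts only $\widetilde{\mathcal O}(N)$ vectors, so charging one unit for each broadcast would not change the bounds.
\end{rmk}

\section{Lower bounds}

In this section $N\ge12$, $\X$ is the ball of radius $R$ around $x_0=0$, and $\Phi=\frac12\|\cdot\|^2$. The index $t$ now counts time steps. Each hard instance is built from a uniformly random matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns $u_a$. A lower bound on the expected number of uploads, averaged over $U$, also holds for some fixed $U$.

Every oracle answer will have the form $Uc$. We say that a party \emph{knows} the index $a$ once it has received an answer with $c_a\ne0$, or a message from a party that knew $a$. Thus an upload passes on all indices known to the client. At the end of each step, all clients know the indices known to the server. The first lemma shows that the timing of messages cannot substitute for this knowledge.

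\begin{lem}\label{hide}
Suppose that the vectors $c$ lie in a finite set $\mathcal C$ that does not depend on $d$. Let $\omega>0$. For all sufficiently large $d$ and every protocol, the following holds with probability at least $15/16$. Every query or output $x$ satisfies $|\ip{u_a}x|\le\omega$ for all indices $a$ unknown to the party that chooses $x$.
\end{lem}

\begin{proof}
A \emph{pattern} specifies, for each client and step, a vector $c\in\mathcal C$ and whether the client uploads. There are $(2|\mathcal C|)^{mT}$ patterns. Extend the rules of the protocol so that they prescribe a query in $\X$, a message and an output in $\X$ for every history.

For a fixed pattern, consider the forced run in which the answers $Uc$ and the upload decisions are dictated by the pattern. In this run the sets of known indices are deterministic. By induction, the history of each party is a function of the seed and of the columns that it knows. Given the seed and all other columns, $u_a$ is uniform on the unit sphere of a subspace of dimension $d-r+1$. So each of the at most $(mT+1)r$ inequalities fails with probability at most $2\exp(-(d-r)\omega^2/(2R^2))$.

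The true run coincides with the forced run of its own pattern. A union bound over patterns and inequalities therefore bounds the failure probability by a quantity that tends to zero as $d\to\infty$.
\end{proof}

Call a run \emph{good} if the conclusion of Lemma~\ref{hide} holds and $F(\widehat x)\le\eps$. For a correct protocol, this has probability at least $11/16$. We begin with the cost of heterogeneity, following \cite{as,ws}.

\begin{pro}\label{het}
If $N\ge12$, then $\Uev\gtrsim m+\sqrt mN$ and $\Ufull\gtrsim mN$.
\end{pro}

\begin{proof}
First let $f_i(x)=-8\eps\sqrt m\ip{u_i}x/R$, with exact gradients and $\omega=R/(4\sqrt m)$. The minimum of $f$ is $-8\eps$. If at most $m/4$ clients upload, the conclusion of Lemma~\ref{hide} implies $f(\widehat x)\ge-6\eps$. So a good run has more than $m/4$ uploads, and $\Uev\gtrsim m$.

Next let $1\le k\le m/2$ be an integer with $J=\lfloor N/(12\sqrt k)\rfloor\ge1$. Index the columns by $(j,a)\in[J]\times[k]$, and put $z=\sqrt{Jk}\,U^\top x/R$ and $z_{0,a}=1$. Link $j$ of chain $a$ is the function
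\[
\psi_{j,a}=\tfrac12\Big(z_{j-1,a}-z_{j,a}-\frac1{4J}\Big)_+^2 .
\]
Assign two teams of $\lfloor m/(2k)\rfloor$ clients to each chain. The members of one team hold $LR^2/(2Jk)$ times the sum of its odd links. The members of the other hold the same multiple of the sum of its even links. Any remaining clients hold zero. These functions are convex and $L$-smooth. The minimum of $f$ is zero, attained at $z=\mathbf 1$.

Each gradient equals $Uc$, with $c$ bounded independently of $d$. The oracle rounds each coordinate of $c$, randomly and without bias, to a neighboring multiple of $\sigma/\sqrt{Jk}$, and leaves zeros unchanged. So Assumption~\ref{a1} holds and Lemma~\ref{hide} applies. Choose $\omega$ so that unknown indices have $|z_{j,a}|\le1/(8J)$, and consider a good run.

If the server does not know $(J,a)$, the Cauchy--Schwarz inequality gives $\sum_j\psi_{j,a}\ge1/(8J)$ at $\widehat x$. If this held for at least $k/2$ chains, we would have
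\[
f(\widehat x)\ge\frac1{4k}\cdot\frac{LR^2}{2Jk}\cdot\frac k2\cdot\frac1{8J}=\frac{\eps N^2}{128J^2k}>\eps .
\]
So the server knows the last index of more than $k/2$ chains.

Define the level of a party in chain $a$ as the largest $j$ for which it knows $(j,a)$, or zero if there is none. At a query of a client of level $j$, the links $j+2,j+3,\dots$ have zero gradient. The query can therefore raise the level only to $j+1$, and only if the client holds link $j+1$. Such a client does not hold link $j+2$. By induction, no client is ever more than one level ahead of the server, and only the teams of chain $a$ can be ahead at all. Hence the level of the server rises by at most one per step, and only when a member of these teams uploads.

A good run thus has at least $kJ/2$ uploads, and at least $J$ steps with an upload. Taking $k=1$ gives $\Ufull\gtrsim mN$. If $N\ge12\sqrt m$, taking $k=\lfloor m/2\rfloor$ gives $\Uev\gtrsim\sqrt mN$. If $N<12\sqrt m$, this already follows from $\Uev\gtrsim m$.
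\end{proof}

We turn to the cost of noise. A chain with one hidden direction per link is cheap for an event-triggered protocol, because whoever finds a direction announces it. We therefore use layers of $k$ directions, arranged so that more than half of a layer must be gathered by one party before the next layer can be seen.

Let $J\le N/8$ and $k$ be positive integers, and let $\rho\in(0,1]$. For $y\in\mathbb R^{J\times k}$ write $Y_j=\sum_ay_{j,a}$. Let $\mathcal Y$ be the convex set of probability vectors $y$ with $y_{j,a}\le2Y_j/k$ for all $(j,a)$. Define
\begin{equation}\label{phi}
\phi(z)=\max_{y\in\mathcal Y}\Big\{-\ip yz-\sum_{j=1}^J\frac{jY_j}{4J}-\frac k{32J}\|y\|^2\Big\}.
\end{equation}
The maximand is $k/(16J)$-strongly concave. Hence $\phi$ is convex and $16J/k$-smooth, and $\nabla\phi(z)=-y(z)$, where $y(z)$ is the maximizer \cite{nes}. Call the coordinate $(j,a)$ \emph{small} if $|z_{j,a}|\le1/(32J)$.

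\begin{lem}\label{chain}
Suppose that at least $k/2$ coordinates of layer $j$ are small.
\begin{enumerate}
\item[(i)] If all coordinates of the later layers are small, then $y(z)$ vanishes on the later layers.
\item[(ii)] If $j=J$, then $\phi(z)\ge\phi(\mathbf 1)+1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Suppose that $y=y(z)$ has mass $Y>0$ on some later layer. Move this mass to layer $j$, spreading it evenly over the small coordinates. The resulting vector $y'$ lies in $\mathcal Y$. The first term in \eqref{phi} decreases by at most $Y/(16J)$, and the second increases by at least $Y/(4J)$. Since $\|y'\|^2-\|y\|^2\le2\ip{y'}{y'-y}\le4Y/k$, the third decreases by at most $Y/(8J)$. The net change is positive, which contradicts optimality.

(ii) Take $y$ uniform on the small coordinates of layer $J$. This gives $\phi(z)\ge-\frac1{32}-\frac14-\frac1{16}\ge-\frac12$, whereas $\phi(\mathbf 1)\le-1$.
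\end{proof}

Give every client the objective $f_i(x)=4\eps\phi(z)$, where $z=\sqrt{Jk}\,U^\top x/R$. Its smoothness constant is at most $64\eps J^2/R^2\le L$, and $z=\mathbf 1$ is feasible.

The oracle uses independent Bernoulli coins $\xi_{i,t}$ with mean $\rho$. If $\xi_{i,t}=0$, it returns zero. Otherwise it draws $(j,a)$ from the distribution $y(z)$ and returns $-4\eps\sqrt{Jk}\,u_{j,a}/(R\rho)$. This answer is unbiased and has $L^p$ norm $4\eps\sqrt{Jk}\rho^{-1/q}/R$. Centering at most doubles that norm. So Assumption~\ref{a1} holds whenever
\begin{equation}\label{valid}
Jk\le\Big(\frac{\sigma R}{8\eps}\Big)^2\rho^{2/q}.
\end{equation}
We choose $\omega$ in Lemma~\ref{hide} so that unknown coordinates are small. By Lemma~\ref{chain}(ii), at the end of a good run the server knows more than $k/2$ indices of layer $J$.

\begin{pro}\label{lowev}
If $T\ge N\ge12$, then $\Uev\gtrsim N\kappa^2/\log(mT)$.
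\end{pro}

\begin{proof}
Let $l=\lceil\log_2(mT)\rceil+10$. By Proposition~\ref{het} we may assume $\kappa^2\ge512l$. Take $J=\lfloor N/8\rfloor$, $\rho=J/T$ and $k=\lfloor\kappa^2/64\rfloor\ge8l$. Then \eqref{valid} holds, because $J/N\le(J/N)^{2/q}$.

In an interval of at most $2T/J$ steps, the sum of the coins of one client is binomial with mean at most $2$. It reaches $l$ with probability at most $2^l/l!\le e^42^{-l}$. Take a union bound over the clients and the starting times. With probability at least $15/16$, no client receives more than $l$ nonzero answers in any such interval. With probability at least $1/2$, this holds and the run is good. Consider such a run.

Let $t_j$ be the first step at whose end some party knows more than $k/2$ indices of layer $j$, and let $t_0=0$. By Lemma~\ref{chain}(i) and induction on time, no oracle reveals an index of a layer later than $j$ during the steps up to and including $t_j$. Since $t_J\le T$, it follows that $t_0<t_1<\dots<t_J$. At least $J/2$ of the intervals $(t_{j-1},t_j]$ have length at most $2T/J$.

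Take one such interval, and a party that knows more than $k/2$ indices of layer $j$ at its end. None of these indices was known to anyone before the interval. Each was therefore revealed during the interval, either to this party or to a client that then uploaded during the interval. Any one client accounts for at most $l$ of them. So the interval contains at least $k/(2l)-1\ge k/(4l)$ uploads. The expected total is at least $Jk/(16l)\gtrsim N\kappa^2/l$.
\end{proof}

Against a scheduled protocol, one direction per layer suffices. The server does not know who has found the next direction, and it cannot afford to wait long before asking.

\begin{pro}\label{lowsch}
If $T\ge N\ge12$, then $\Usch\gtrsim N(\kappa/8)^q$.
\end{pro}

\begin{proof}
By Proposition~\ref{het} we may assume $(\kappa/8)^q\ge128$. Take
\[
J=\lfloor N/8\rfloor,\qquad k=1,\qquad \rho=(8/\kappa)^qN/T,\qquad \nu=J/(4T).
\]
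The right side of \eqref{valid} equals $N$, so \eqref{valid} holds. Also $\nu/\rho\ge(\kappa/8)^q/64\ge2$, and in particular $\rho<1$.

Consider an upload of client $i$ at step $t$. Let $t'$ be the step of its previous upload, with $t'=0$ if there is none. Define the \emph{gain} of this upload as
\[
Z=\max_{t'\le u\le t}\ \sum_{u<u'\le t}(\xi_{i,u'}-\nu)\ge0 .
\]
Let $\Sigma_t$ be the total gain of all uploads up to step $t$.

Kingman's inequality \cite{king} states that a random walk with i.i.d.\ increments $X$ of negative mean has expected supremum at most $\operatorname{Var}X/(2|\E X|)$. For fixed $(i,t',t)$, it gives $\E Z\le\rho/(2(\nu-\rho))\le\rho/\nu$.

The coins of client $i$ after step $t'$ influence no other party before its next upload. In a scheduled protocol, the event that $t'$ and $t$ are consecutive upload times of client $i$ is therefore unchanged when $\xi_{i,t'+1},\dots,\xi_{i,t}$ are altered. So this event is independent of those coins. Summing over $(i,t',t)$ gives
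\begin{equation}\label{gain}
\E\Sigma_T\le\frac\rho\nu\,\E[\text{number of uploads}].
\end{equation}

Now consider a good run. The level of a party is the largest layer that it knows, or zero if there is none. Let $j_t$ be the level of the server at the end of step $t$. We claim that $j_t\le\nu t+\Sigma_t$, and argue by induction on $t$.

By Lemma~\ref{chain}(i), the query at step $u'$ raises the level of client $i$ by at most $\xi_{i,u'}$. At the end of step $t'$ its level is $j_{t'}$. So when it next uploads, at step $t$, its level is at most
\[
\max_{t'\le u<t}\Big\{j_u+\sum_{u<u'\le t}\xi_{i,u'}\Big\}\le\nu t+\Sigma_{t-1}+Z .
\]
This proves the claim.

A good run has $j_T=J$, and hence $\Sigma_T\ge3J/4$. Thus $\E\Sigma_T\ge3J/8$. By \eqref{gain}, the expected number of uploads is at least $3J\nu/(8\rho)\gtrsim N(\kappa/8)^q$.
\end{proof}

\begin{rmk}
For $N\ge12$, condition \eqref{time} is necessary up to polylogarithmic factors. The proof of Proposition~\ref{het} shows that a correct protocol needs $T\ge\lfloor N/12\rfloor$. The instance \eqref{phi} with $J=k=1$ and $\rho=\min\{1,(8\eps/(\sigma R))^q\}$ requires at least one nonzero answer in a good run. This gives $mT\ge\frac12(\sigma R/(8\eps))^q$, the classical sample bound \cite{ny}.
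\end{rmk}

\section{Comparison of the communication patterns}

The two preceding sections combine into our main result.

\begin{thm}\label{main}
Let $m\ge2$, $p\in(1,2]$, $N\ge12$ and $0<\delta\le1/4$, and let $T$ satisfy \eqref{time}. Under Assumptions \ref{a1}--\ref{a3}, in the worst case over the dimension, and with $q$ and $\kappa$ as in \eqref{kappa},
\[
\Ufull=\widetilde\Theta(mN),\qquad
\Usch=\widetilde\Theta\big(m+\sqrt mN+N\kappa^q\big),\qquad
\Uev=\widetilde\Theta\big(m+\sqrt mN+N\kappa^2\big).
\]
If moreover $T=\widetilde\Theta((\sigma R/\eps)^q/m)$, these are the quantities in Table~\ref{tab}.
\end{thm}

\begin{proof}
The lower bounds are Propositions \ref{het}--\ref{lowsch}. Theorem~\ref{upper} gives the upper bounds for $\Usch$ and $\Uev$. For $\Ufull$, use Rule E and let every client send a message, possibly empty, in each of the $\widetilde{\mathcal O}(N)$ communication steps. The last statement follows from the identity $\kappa^q=N^{1-q/2}(\sigma R/\eps)^q/T$.
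\end{proof}

For $p=2$, all three entries of Table~\ref{tab} are of order $mN$. For $p<2$ they separate, and we can say exactly how much is gained by leaving the decision to the clients.

\begin{cor}
Assume the conditions of Theorem~\ref{main}.
\begin{enumerate}
\item[(i)] If $p=2$, then $\Usch=\widetilde\Theta(\Uev)$.
\item[(ii)] If $p\le4/3$, then both $\Usch$ and $\Uev$ are $\widetilde\Theta(m+\sqrt mN)$.
\item[(iii)] If $4/3<p<2$, then $\Usch/\Uev=\widetilde{\mathcal O}(m^\vartheta)$, where
\[
\vartheta=\tfrac14(4-q)\min\{q-2,1\}>0 .
\]
This ratio is attained. Put $N_0=m^{\min\{q-2,1\}/2}$. For $N=12N_0$ and linear speedup, $\Uev=\widetilde\Theta(m)$ and $\Usch=\widetilde\Theta(m^{1+\vartheta})$.
\end{enumerate}
The exponent $\vartheta$ is largest at $p=3/2$, where it equals $1/4$.
\end{cor}

\begin{proof}
Part (i) is the case $q=2$ of Theorem~\ref{main}. Condition \eqref{time} implies $\kappa^q\le mN^{1-q/2}$. For $q\ge4$ this gives $N\kappa^q\le m$, which proves (ii).

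Let $2<q<4$. We compare $N\kappa^q$ with the three terms of $\Uev$.
\begin{itemize}
\item If $N\le N_0$, then $N\kappa^q\le mN_0^{2-q/2}=m^\vartheta\cdot m$.
\item If $N>N_0$ and $q\ge3$, then $\kappa^q\le m^{1-(q-2)/4}$. So $N\kappa^q\le m^\vartheta\sqrt mN$.
\item If $N>N_0$ and $q<3$, then $\kappa^q\le m^{1-(q-2)^2/4}=m^{q(4-q)/4}$. So $\kappa^{q-2}\le m^\vartheta$ and $N\kappa^q\le m^\vartheta N\kappa^2$.
\end{itemize}
This proves the bound on the ratio. For attainment, use Table~\ref{tab} together with $\sqrt mN_0\le m$, $(mN_0)^{2/q}\le m$ and $mN_0^{2-q/2}=m^{1+\vartheta}$. The regime of linear speedup is reached by taking $\sigma$ large enough.
\end{proof}

For example, let $p=3/2$ and $N=12\sqrt m$, and ask for linear speedup. Up to logarithms, the average client must upload $m^{1/2}$ times under full participation, $m^{1/4}$ times under the best schedule, and a constant number of times with event triggering.

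\section{Conclusion}

We have determined the worst-case number of uploads in smooth convex federated optimization under heavy-tailed noise, up to polylogarithmic factors, for full participation, for scheduled protocols and for event-triggered protocols. One accelerated mirror descent method, with two rules for transmitting clipped residuals, attains all three bounds. Event triggering has a polynomial advantage over scheduling in some parameter regime exactly when $4/3<p<2$.

The logarithmic factors are large and have not been optimized. The method needs the problem parameters and the horizon. The lower bounds require high dimension and count messages rather than bits. It remains open to find the corresponding bounds in fixed dimension, for bits, and when the tail parameter is unknown.

\end{document}
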